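\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ffp}{F^{\mathrm{fp}}_{n,b}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\pagestyle{plain}
\title{Optimal Direction-Preserving Alphabets\\ at Every Bit-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block number formats store a vector as one scale and $n$ elements of a scalar alphabet. Zadeh and Constantinides measured such a format by its worst-case angular error, and proved that floating-point is suboptimal when the bit-width $b\ge3$ is fixed and $n\to\infty$. In that limit the errors being compared both tend to a right angle.

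This work determines the least error $w_{n,q}$ of a $q$-element alphabet, up to absolute constant factors, for all $n\ge2$ and $q\ge3$. Whenever $n/\log q\to\infty$, it also gives the exact asymptotics:
\[
\tan^2 w_{n,q}\sim x\coth x-1,\qquad x=\frac{\log(n/\log q)}{4\lfloor (q-1)/2\rfloor}.
\]

The error of the best floating-point format is shown to follow an explicit step function of $2^b/\log_2 n$. Together, these results show that both earlier bounds are exact at fixed $b$, and they extend the comparison to every growth rate of $b$. When $2^b/\log_2 n$ has a finite positive limit other than $1$, floating-point loses a nonvanishing angle. For larger $b=o(n)$ it loses a factor of order $\log n/\log(n/b)$.
\end{abstract}

\section{Introduction}
When the scale of a vector is stored separately, the remaining bits serve only to describe its direction. Zadeh and Constantinides~\cite{ZC} therefore proposed to judge a scalar alphabet by the largest angle between a vector in $\R^n$ and its best representation. Write $w_{n,q}$ for the infimum of this angle over $q$-element alphabets, $\Ffp$ for its minimum over $b$-bit floating-point formats, and $H_n=\sum_{i\le n}1/i$. Their main result \cite[Theorem~6]{ZC} states that, for fixed $b\ge3$,
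\begin{equation}\label{eq:ZC}
\liminf_{n\to\infty}\sqrt{H_n}\cos w_{n,2^b}\ge2\sqrt{2^{b-1}-1}
>2\sqrt{\frac{2^{b-1}+1}{3}}\ge\limsup_{n\to\infty}\sqrt{H_n}\cos\Ffp .
\end{equation}

Both angles in \eqref{eq:ZC} tend to $\pi/2$. To preserve directions, an alphabet must grow with the dimension, and then \eqref{eq:ZC} no longer applies. We ask \textit{how the optimal error depends jointly on dimension and bit-width, and how much floating-point loses in each range}. The contributions are as follows.
\begin{enumerate}
\item An asymptotic formula for $w_{n,q}$ that holds uniformly whenever $n/\log q\to\infty$ (Theorem~\ref{thm:law}).
\item The order of magnitude of $\tan w_{n,q}$ for all $n\ge2$ and $q\ge3$ (Theorem~\ref{thm:order}).
\item The asymptotics of $\Ffp$, uniformly in $b$, outside narrow windows in which it jumps (Theorem~\ref{thm:fp}).
\item A comparison of the two at every bit-width (Theorem~\ref{thm:main}). Its first case turns both outer inequalities in \eqref{eq:ZC} into equalities.
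\end{enumerate}

\section{Background and Related Work}

\subsection{Directional coverage of product codes}
The closest work is~\cite{ZC}, and we know of no later improvement of its bounds. Its lower bounds on the angle use the \emph{harmonic witness}, with coordinates proportional to $1/\sqrt i$. That vector gives $H_n\cos^2w_{n,q}\le4\lfloor q/2\rfloor$, which does not match \eqref{eq:ZC} and is vacuous once $q\ge H_n/2+1$. It also gives the following bound, valid for all $n,b\ge2$ \cite[Lemma~2 and proof of Corollary~3]{ZC}:
\begin{equation}\label{eq:ZCfp}
H_n\cos^2\Ffp\le\tfrac43\,(2^{b-1}+1).
\end{equation}
We use \eqref{eq:ZCfp}, a randomized form of the harmonic witness, and the idea from~\cite{ZC} of averaging over the scale.

\subsection{Logarithmic quantization}
Controlling relative error by logarithmically spaced levels, with a linear segment near zero, is classical~\cite{Smith}. Brent~\cite{Brent} computed the root-mean-square relative errors of logarithmic and floating-point systems for a log-uniform scalar input. Their ratio, about $1.06$, reappears below in a worst-case statement about vectors. Geometric levels are also used to compress normalized gradients~\cite{NUQ}. For probability vectors under Kullback--Leibler loss, Adler, Tang and Polyanskiy~\cite{ATP} obtain minimax companders with loss $O(q^{-2}\log^2n)$. These works do not optimize the scale for each input. That freedom is what replaces $\log n$ by $\log(n/\log q)$ here.

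\subsection{Shared scales and universal sets}
Finding the best scale for a given vector and alphabet is an algorithmic problem studied in~\cite{Gao,Wei}. On a logarithmic axis, rescaling is a translation. Alphabet design is thus related to the problem of finding a small set that contains a translate of every $k$-element set. Alon, Bukh and Sudakov~\cite{ABS} give random and algebraic constructions of such sets. Lemma~\ref{lem:thin} is a weighted version of their random construction. Appendix~\ref{app:order} uses the following result.

\begin{theorem}[Alon, Bukh and Sudakov {\cite[Theorem 1.3(a)]{ABS}}]\label{thm:ABS}
The group $\Z/N\Z$ has a subset of size at most $72N^{1-1/k}$ that contains a translate of every $k$-element subset.
\end{theorem}

\section{Definitions}
This section recalls the objective of~\cite{ZC} and expresses it through relative rounding errors. Norms are Euclidean, $\log$ is natural, and $\ee$ is its base. Constants in $O(\cdot)$ and $\asymp$ are absolute.

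\begin{definition}[Covering objective]
For $n\ge2$ and a finite $A\subset\R$ with $|A|\ge2$, let
\[
F_n(A):=\sup_{u\in\R^n\setminus\{0\}}\ \min_{x\in A^n\setminus\{0\}}\angle(u,x),
\qquad w_{n,q}:=\inf_{|A|=q}F_n(A).
\]
\end{definition}

\begin{definition}[Relative errors]
For $A\subset\R$, $y\ne0$ and $u\in\R^n\setminus\{0\}$, let
\[
\rho_A(y):=\frac{\dist(y,A)}{|y|},\qquad
D_A(u):=\inf_{s>0}\frac{\sum_i\dist(su_i,A)^2}{\|su\|^2},\qquad
D_n(A):=\sup_{u\ne0}D_A(u).
\]
\end{definition}

\begin{remark}[Angles and residuals]
The distance from a unit vector $u$ to the ray through $x$ is $\sin\min\{\angle(u,x),\pi/2\}$. Hence $D_n(A)=\sin^2\min\{F_n(A),\pi/2\}$. An alphabet containing $\pm1$ has $F_n(A)<\pi/2$, and adding elements cannot increase $D_n$. Therefore
\[
\sin^2w_{n,q}=\inf_{|A|\le q}D_n(A).
\]
If $0\in A$, then appending zeros to $u$ does not change $D_A(u)$.
\end{remark}

\begin{definition}[Parameters and profiles]
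For $q\ge3$ and $x>0$, let
\[
m:=\Bigl\lfloor\frac{q-1}2\Bigr\rfloor,\qquad
\Lambda:=\log\frac n{\log q},\qquad
d(x):=1-\frac{\tanh x}x,\qquad
T(x):=\frac{d(x)}{1-d(x)}=x\coth x-1.
\]
\end{definition}

We have $d(x)\asymp\min\{x^2,1\}\asymp\tanh^2x$. Also $T(x)\sim x^2/3$ as $x\to0$, and $T(x)\sim x$ as $x\to\infty$. The expansion $T(x)=\sum_{j\ge1}2x^2/(x^2+\pi^2j^2)$ shows that $T$ and $d$ are strictly increasing, and that
\begin{equation}\label{eq:Tscale}
T(x)\le T(\lambda x)\le\lambda^2T(x)\qquad(\lambda\ge1).
\end{equation}
The terms \emph{log-length} and \emph{log-mean} refer to the measure $dy/y$ on $(0,\infty)$.

\begin{lemma}[Mean relative error]\label{lem:mean}
\leavevmode
\begin{enumerate}
\item[(i)] Let $Y$ be a set of at most $m$ positive numbers, and let $I$ be an interval of log-length $2mx$. The log-mean of $\min\{\tanh x,\rho_Y\}^2$ over $I$ is at least $d(x)$.
\item[(ii)] If $0<a<a'$ are consecutive elements of $A$, the log-mean of $\rho_A^2$ over $[a,a']$ equals $d(\frac12\log(a'/a))$.
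\end{enumerate}
\end{lemma}
\begin{proof}
For $0<z<1$, the set $\{y:|1-c/y|\le z\}=[c/(1+z),c/(1-z)]$ has log-length $2\artanh z$. So $\rho_Y>z$ on at least a fraction $1-\artanh(z)/x$ of $I$. The log-mean in (i) is therefore at least
\begin{equation}\label{eq:layer}
\int_0^{\tanh x}2z\Bigl(1-\frac{\artanh z}x\Bigr)dz=d(x).
\end{equation}
For (ii), put $x=\frac12\log(a'/a)$. The set where $\rho_A\le z$ consists of $[a,a/(1-z)]$ and $[a'/(1+z),a']$. These intervals are disjoint for $z<\tanh x$ and cover $[a,a']$ at $z=\tanh x$. Thus \eqref{eq:layer} is the exact log-mean.
\end{proof}

\section{A randomized harmonic witness lower bound}\label{sec:lower}
This section bounds the error of every alphabet from below. The first step shows that little is gained by omitting zero. It explains why an alphabet of even size $q$ has only $q/2-1$ useful levels of each sign.

\begin{lemma}[Inserting zero]\label{lem:zero}
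For every finite alphabet $A$ there is an alphabet $A'\ni0$ of the same size such that
\[
D_n(A)\ge(1-n'/n)\,D_{n'}(A')\qquad(1\le n'<n).
\]
\end{lemma}
\begin{proof}
Obtain $A'$ by replacing an element $c\in A$ of least modulus by $0$. Then $\dist(y,A')\le\dist(y,A)+|c|$ for all $y$, and $\dist(0,A)=|c|$. Let $v\in\R^{n'}$ have distance $\delta$ from $A^{n'}$. The triangle and Cauchy--Schwarz inequalities give
\[
\dist\bigl(v,(A')^{n'}\bigr)^2\le\bigl(\delta+\sqrt{n'}\,|c|\bigr)^2\le\frac n{n-n'}\bigl(\delta^2+(n-n')c^2\bigr).
\]
The last bracket is the squared distance from $(v,0,\dots,0)$ to $A^n$. Apply this to all positive multiples of each nonzero vector.
\end{proof}

A fixed witness cannot handle large alphabets, which may contain all of its coordinates. We instead perturb the harmonic witness at random and discard its largest coordinates. The rounding error is then concentrated enough for a union bound over scales.

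\begin{theorem}[Lower bound for all alphabets]\label{thm:lower}
If $q\ge3$ and $\Lambda$ exceeds an absolute constant, then
\[
\sin^2w_{n,q}\ge\bigl(1-O(\Lambda^{-2})\bigr)\,d\Bigl(\frac{\Lambda-8\log\Lambda}{4m}\Bigr).
\]
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:lower}.
\end{proof}

\section{A thinned logarithmic alphabet}\label{sec:upper}
The witness above discards somewhat more than $\log q$ coordinates. This section shows that the resulting loss is real. A vector has few large coordinates, and a suitable scale moves all of them into a sparse set of levels.

\begin{lemma}[Thinning]\label{lem:thin}
There is an absolute $c_0>0$ with the following property. For every $h>0$ there is a set $J\subset\Z_{\ge0}$ with $|J|\le2/h$ such that, whenever $S\subset\Z_{\ge0}$ satisfies
\[
\sum_{j\in S}\ee^{2jh}\le c_0\log(2+1/h),
\]
some integer $\ell\in[0,1/h]$ has $(S-\ell)\cap\Z_{\ge0}\subset J$.
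\end{lemma}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{definition}[Thinned logarithmic alphabet]
Let $mh\ge3$, and take $J$ from Lemma~\ref{lem:thin}. Put
\[
N:=\lceil1/h\rceil,\qquad M:=m-|J|-(N-1)\ge m-3/h,\qquad a:=\ee^{-(M+1)h}.
\]
The alphabet $A_{m,h}$ consists of zero, the $m$ positive levels
\[
\{ia/N:1\le i<N\}\ \cup\ \{\ee^{-jh}:1\le j\le M\}\ \cup\ \{\ee^{jh}:j\in J\},
\]
and their negatives.
\end{definition}

\begin{theorem}[Coverage of the thinned alphabet]\label{thm:upper}
For all $n\ge2$, $m\ge1$ and $h\ge3/m$,
\[
\sqrt{D_n(A_{m,h})}\le\sqrt{d(h/2)}\left(1+O\left(\ee^{-mh}\sqrt{\frac n{\log(2+1/h)}}\right)\right).
\]
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Optimal coverage of product codes}
The bounds of Sections~\ref{sec:lower} and~\ref{sec:upper} agree to first order. We state the result for the tangent, which is informative both near $0$ and near $\pi/2$.

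\begin{theorem}[Uniform asymptotic formula]\label{thm:law}
There is an absolute constant $\Lambda_0$ such that, for all $n$ and $q\ge3$ with $\Lambda\ge\Lambda_0$,
\[
\tan^2w_{n,q}=\Bigl(1+O\Bigl(\frac{\log\Lambda}\Lambda\Bigr)\Bigr)\,T\Bigl(\frac\Lambda{4m}\Bigr).
\]
\end{theorem}
\begin{proof}
Let $x_\pm=(\Lambda\pm8\log\Lambda)/(4m)$ and $h=2x_+$. Then $\ee^{-mh}=\Lambda^{-4}\sqrt{(\log q)/n}$. For large $\Lambda$ we have $q\le4m\le4\Lambda/h$, so $\log q\le\Lambda\log(2+1/h)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\bigl(1-O(\Lambda^{-2})\bigr)d(x_-)\le\sin^2w_{n,q}\le\bigl(1+O(\Lambda^{-2})\bigr)d(x_+).
\]
If $\sin^2\theta=(1+\eta)d(x)$, then $\tan^2\theta=(1+\eta)T(x)/(1-\eta T(x))$. Since $T(x_\pm)=O(\Lambda)$, it follows that
\[
\bigl(1-O(\Lambda^{-1})\bigr)T(x_-)\le\tan^2w_{n,q}\le\bigl(1+O(\Lambda^{-1})\bigr)T(x_+).
\]
Now apply \eqref{eq:Tscale}.
\end{proof}

\begin{remark}[Alphabet size for a prescribed angle]
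Fix $\theta\in(0,\pi/2)$, and define $x_\theta$ by $T(x_\theta)=\tan^2\theta$. By Theorem~\ref{thm:law} and monotonicity in $q$, the least $q$ with $w_{n,q}\le\theta$ is $(1+o(1))(\log n)/(2x_\theta)$.
\end{remark}

When $\log q$ is comparable to $n$ or larger, the choice of scale can serve every coordinate at once. A second construction covers this range.

\begin{theorem}[All dimensions and alphabet sizes]\label{thm:order}
Let $\Lambda_*=\max\{1,\Lambda\}$. For all $n\ge2$ and $q\ge3$,
\[
\tan w_{n,q}\asymp q^{-1/(n-1)}\min\Bigl\{\sqrt{\Lambda_*/q},\ \Lambda_*/q\Bigr\}.
\]
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:order}.
\end{proof}

\begin{remark}[Comparison with spherical codes]
Any $q^n$ points on the sphere have covering radius at least $q^{-n/(n-1)}$, by Lemma~\ref{lem:volume}. Hence, for $\log q\ge n$, the best product code is within an absolute factor of the best unconstrained code with $q^n$ points.
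\end{remark}

\section{Separation from floating-point}
This section evaluates the floating-point family and compares it with the optimum. The family contains symmetric fixed-point, and two's complement has the same coverage as symmetric fixed-point~\cite{ZC}. The lower bounds on $\Ffp$ therefore apply to those formats too.

\begin{definition}[Floating-point alphabets]
For $t\ge0$, the format with $t$ mantissa bits and unbounded exponent is
\[
\Psi_t:=\{0\}\cup\{\pm j2^i:2^t\le j<2^{t+1},\ i\in\Z\}.
\]
The format of~\cite{ZC} with $e\ge1$ exponent bits is its subset
\[
\Phi_{e,t}:=\{j\in\Z:|j|<2^t\}\cup\{\pm j2^i:2^t\le j<2^{t+1},\ 0\le i\le2^e-2\}.
\]
Here $i,j$ are integers. Let $\Ffp$ be the minimum of $F_n(\Phi_{e,t})$ over $1+e+t=b$.
\end{definition}

Let $d_t$ be the log-mean of $\rho_{\Psi_t}^2$ over an interval $[y,2y]$. It does not depend on $y$, and it is nonincreasing in $t$ because $\Psi_t\subset\Psi_{t+1}$. Lemma~\ref{lem:mean}(ii) gives
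\begin{equation}\label{eq:gt}
g_t:=1-d_t=\frac2{\log2}\sum_{j=2^t}^{2^{t+1}-1}\frac1{2j+1}.
\end{equation}
In particular $g_0=2/(3\log2)=0.9617\ldots$. The log-mean over the gap $[j,j+1]$ is $d(\frac12\log(1+1/j))=1/(12j^2)+O(j^{-3})$. Hence
\begin{equation}\label{eq:dt}
d_t=\frac{4^{-t}}{32\log2}+O(8^{-t}),\qquad d_t\asymp4^{-t}.
\end{equation}

\begin{definition}[Floating-point profile]
For $y>0$, let $t(y):=\max\{0,\lfloor\log_2y\rfloor\}$, and put
\[
\Gamma(y):=\frac{\lceil1/y\rceil}{g_{t(y)}}-1,\qquad\kappa:=\frac{2^b+2}{\log_2n}.
\]
The step function $\Gamma$ is nonincreasing and right-continuous. Its jumps are at $\dots,\frac13,\frac12,1,2,4,8,\dots$.
\end{definition}

\begin{theorem}[Floating-point coverage]\label{thm:fp}
For every $\eps\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$ and all $b\ge2$,
\[
(1-\eps)\,\Gamma\bigl((1+\eps)\kappa\bigr)\le\tan^2\Ffp\le(1+\eps)\,\Gamma\bigl((1-\eps)\kappa\bigr).
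\]
\end{theorem}
\begin{proof}\renewcommand{\qedsymbol}{}
See Appendix~\ref{app:fp}.
\end{proof}

Theorems~\ref{thm:law}--\ref{thm:fp} now yield the strengthened form of \eqref{eq:ZC}.

\begin{theorem}[Comparison at every bit-width]\label{thm:main}
Consider any sequence of pairs $(n,b)$ with $n\to\infty$ and $b\ge2$.
\begin{enumerate}
\item[(i)] If $\kappa\to0$, and in particular if $b$ is fixed, then
\[
\sqrt{H_n}\cos w_{n,2^b}\sim2\sqrt{2^{b-1}-1},\qquad
\sqrt{H_n}\cos\Ffp\sim2\sqrt{\frac{2^{b-1}+1}3}.
\]
\item[(ii)] If $\kappa\to\kappa_0\in(0,\infty)$, then
\[
\tan^2w_{n,2^b}\to T\Bigl(\frac{\log2}{2\kappa_0}\Bigr),\qquad\liminf\tan^2\Ffp\ge\Gamma(\kappa_0),
\]
and $\tan^2\Ffp\to\Gamma(\kappa_0)$ if $\Gamma$ is continuous at $\kappa_0$. For $\kappa_0\ne1$,
\[
\liminf\bigl(\Ffp-w_{n,2^b}\bigr)>0.
\]
For $\kappa_0=1$ there are sequences along which this difference tends to $0$.
\item[(iii)] If $\kappa\to\infty$ and $b=o(n)$, then, with $\beta:=\sqrt{3/(8\log^32)}=1.061\ldots$,
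\[
w_{n,2^b}\sim\frac{\log(n/b)}{\sqrt{12}\;2^b},\qquad
\bigl(\beta-o(1)\bigr)\frac{\log n}{\log(n/b)}\le\frac{\Ffp}{w_{n,2^b}}\le\bigl(2\beta+o(1)\bigr)\frac{\log n}{\log(n/b)}.
\]
\item[(iv)] If $b\ge cn$ for a fixed $c>0$, then $\Ffp/w_{n,2^b}$ has order $2^{b/(n-1)}\log n$, with constants depending only on $c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $m=2^{b-1}-1$. In cases (i) and (ii), $\Lambda\sim\log n\sim H_n$.

(i) Theorem~\ref{thm:law} gives $\tan^2w_{n,2^b}\sim H_n/(4m)$. Theorem~\ref{thm:fp} gives $\tan^2\Ffp\sim1/(g_0\kappa)\sim3H_n/(4(m+2))$. Both tend to infinity, so the squared cosines are asymptotic to their reciprocals.

(ii) The limit statements follow from the same two theorems and right-continuity of $\Gamma$. Put $x_0=\frac12\log2$ and $x=x_0/\kappa_0$. We show that $\Gamma(\kappa_0)>T(x)$ for $\kappa_0\ne1$.

The numbers $x_j=\frac12\log(1+1/j)$, for $2^t\le j<2^{t+1}$, sum to $x_0$, and \eqref{eq:gt} reads $g_t=x_0^{-1}\sum_j\tanh x_j$. Strict concavity of $\tanh$ gives
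\[
1/g_t-1\ge T(2^{-t}x_0),
\]
with equality exactly when $t=0$. If $\kappa_0>1$, take $t=t(\kappa_0)$. Then $2^{-t}x_0\ge x$, strictly when $t=0$, so $\Gamma(\kappa_0)>T(x)$. If $\kappa_0<1$, then
\[
1+\Gamma(\kappa_0)\ge\frac1{\kappa_0g_0}=x\coth x_0>x\coth x=1+T(x).
\]
Finally, for $\kappa_1\in(1,2)$ and $n=\lfloor2^{2^b/\kappa_1}\rfloor$, the two squared tangents tend to $T(x_0/\kappa_1)$ and $T(x_0)$ as $b\to\infty$. A diagonal sequence with $\kappa_1\downarrow1$ proves the last claim.

(iii), (iv) In both cases $\kappa\to\infty$. For $y\ge1$ we have $y^{-2}\le4^{-t(y)}<4y^{-2}$. By \eqref{eq:dt} and Theorem~\ref{thm:fp}, $\Ffp$ therefore lies between $\beta-o(1)$ and $2\beta+o(1)$ times $(\log n)/(\sqrt{12}\,2^b)$. In (iii), $\Lambda\sim\log(n/b)\to\infty$ and $\Lambda/m\to0$, so Theorem~\ref{thm:law} gives $w_{n,2^b}\sim\Lambda/(4\sqrt3\,m)$. In (iv), $\Lambda_*$ is bounded, so Theorem~\ref{thm:order} shows that $w_{n,2^b}$ has order $2^{-bn/(n-1)}$.
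\end{proof}

\begin{remark}[Size of the gap]
For $b=4$, the bounds of~\cite{ZC} confine the limit points of $\sqrt{H_n}\cos w_{n,16}$ to $[2\sqrt7,2\sqrt8]$. Case (i) shows that the limit exists and equals $2\sqrt7$.

The gap in angle is much larger for growing $b$. Every large $n$ admits a bit-width with $0.4999\le\kappa\le0.9999$. There, Theorem~\ref{thm:fp} gives $\Ffp\ge\arccos\sqrt{g_0/2}-o(1)>46^\circ$, while Theorem~\ref{thm:law} gives $w_{n,2^b}<22^\circ$. So in every sufficiently large dimension, floating-point loses more than $24^\circ$ at some bit-width.
\end{remark}

\section{Summary of theoretical results}
Table~\ref{tab:summary} collects the four ranges. Every sequence of pairs $(n,b)$ with $n\to\infty$ has a subsequence in one of them. For $b\ge3$, the ratio $\tan\Ffp/\tan w_{n,2^b}$ can therefore tend to $1$ only if $2^b\sim\log_2n$. This is the range in which the optimal ratio $\ee^h$ between levels tends to $2$, the ratio of the format with no mantissa bits.

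\begin{table}[h]
\caption{Worst-case angular error as $n\to\infty$.}\label{tab:summary}
\centering
\begin{tabular}{lll}
\toprule
Range & $\tan^2w_{n,2^b}$ & $\tan^2\Ffp$\\
\midrule
$2^b=o(\log n)$ & $\sim(\log n)/(2^{b+1}-4)$ & $\sim3(\log n)/(2^{b+1}+4)$\\
$2^b\sim\kappa_0\log_2n$ & $\to T((\log2)/(2\kappa_0))$ & $\to\Gamma(\kappa_0)$, away from jumps\\
$2^b/\log n\to\infty$, $b=o(n)$ & $\sim4^{-b}\log^2(n/b)/12$ & $\asymp4^{-b}\log^2n$\\
$b\ge cn$ & $\asymp_c4^{-bn/(n-1)}$ & $\asymp4^{-b}\log^2n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For $\log q=o(n)$, the optimal worst-case direction error is asymptotically that of a logarithmic quantizer spread over magnitudes with ratio $\sqrt{n/\log q}$. Floating-point falls short because its ratio between levels is at most two, its levels are unevenly spaced on a logarithmic axis, its exponent range grows by doubling, and it has no sparse upper levels.

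The leading constant of $w_{n,q}$ for $\log q\ge cn$ remains open, as does the behavior of $\Ffp$ inside the jumps of $\Gamma$. The error terms have not been optimized, and they do not give numerical guarantees at block sizes such as $16$ or $32$.

\appendices

\section{A randomized harmonic witness lower bound}\label{app:lower}
We use Hoeffding's inequality~\cite{Hoeffding}: if $Z$ is a sum of independent variables with values in $[0,a_i]$, then $\Pr(Z\le\mathbb EZ-\lambda)\le\exp(-2\lambda^2/\sum_ia_i^2)$ for $\lambda>0$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Put
\[
\eps=\Lambda^{-2},\quad n'=\lfloor\eps n\rfloor,\quad k=\lceil\Lambda^5\log q\rceil,\quad
L=\tfrac12\log(1+n'/k),\quad x=\frac L{2m},\quad r=\tanh x.
\]
Then $2L=\Lambda-7\log\Lambda+o(1)$ as $\Lambda\to\infty$, uniformly in $q$. By Lemma~\ref{lem:zero}, it suffices to prove $D_{n'}(A)\ge(1-O(\eps))d(x)$ when $|A|=q$ and $0\in A$. Replacing $A$ by $-A$ if necessary, assume that the set $Y$ of its positive elements has $|Y|\le m$.

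Choose independent $\xi_i$ uniformly from $[k+i-1,k+i]$, and set $u_i=\xi_i^{-1/2}$ for $1\le i\le n'$. All coordinates lie in $I=[(k+n')^{-1/2},k^{-1/2}]$, which has log-length $L$. Comparison with an integral gives $|\|u\|^2-2L|\le1/k$, so $1\le\|u\|^2\le2L+\eps$. For $\tau\in\R$, define
\[
f_\tau(y):=\min\Bigl\{r,\ \min_{c\in Y}|1-\ee^\tau c/y|\Bigr\},\qquad Z_\tau:=\sum_iu_i^2f_\tau(u_i)^2.
\]
Rounding a positive number to a nonpositive level has relative error at least $1>r$. Hence $D_A(u)\ge\inf_\tau Z_\tau/\|u\|^2$.

First fix $\tau$. The substitution $y=\xi^{-1/2}$ and Lemma~\ref{lem:mean}(i) give
\[
\mathbb EZ_\tau=\int_k^{k+n'}f_\tau(\xi^{-1/2})^2\,\frac{d\xi}\xi=2\int_If_\tau(y)^2\,\frac{dy}y\ge2L\,d(x).
\]
The $i$th summand of $Z_\tau$ lies in $[0,r^2/(k+i-1)]$, and $\sum_i(k+i-1)^{-2}\le2/k$. Therefore
\begin{equation}\label{eq:hoeff}
\Pr\bigl(Z_\tau\le2L\,d(x)-\eps r^2\bigr)\le\ee^{-\eps^2k}\le q^{-\Lambda}.
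\end{equation}

Next let $\Omega$ be the set of $\tau$ such that $\ee^\tau c\in[(1-r)\min I,(1+r)\max I]$ for some $c\in Y$. For $\tau\notin\Omega$ we have $f_\tau=r$ on $I$. Then $Z_\tau/\|u\|^2=r^2\ge d(x)$, by \eqref{eq:layer}.

The set $\Omega$ is a union of at most $m$ intervals of length $L+2x\le\Lambda$. Also $1/r\le1+1/x\le3m$. So $\Omega$ has a deterministic $\eps r$-net with at most $4m^2\Lambda^3<q^\Lambda$ points. By \eqref{eq:hoeff}, some outcome $u$ satisfies $Z_\tau>2L\,d(x)-\eps r^2$ at every net point.

Each function $\tau\mapsto\min\{r,|1-\ee^\tau c/y|\}$ is $2$-Lipschitz. Hence $Z_\tau$ is $4r\|u\|^2$-Lipschitz in $\tau$. For the chosen $u$ and all $\tau\in\Omega$,
\[
Z_\tau\ge(\|u\|^2-\eps)d(x)-\eps r^2-4\eps r^2\|u\|^2\ge\bigl(d(x)-6\eps r^2\bigr)\|u\|^2.
\]
Since $r^2\asymp d(x)$, the proof is complete.
\end{proof}

\section{A thinned logarithmic alphabet}\label{app:upper}
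The first proof adapts the disjoint-translates argument of \cite[Theorem~1.2]{ABS} to inclusion probabilities that decay geometrically.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:thin}}]
First let $h\le h_0$, where $h_0$ is a small absolute constant, and put $K=\frac14\log(1/h)$. Include each $j\ge0$ in $J$ independently with probability $\ee^{-2jh}$. Then $\mathbb E|J|=1/(1-\ee^{-2h})\le1/h$, so $|J|\le2/h$ with probability at least $1/2$.

Call a nonempty set $S\subset\Z_{\ge0}$ admissible if $\sum_{j\in S}\ee^{2jh}\le K$. Such a set has at most $K$ elements, each at most $(\log K)/(2h)$. The number of admissible sets is thus at most
\[
\Bigl(2+\frac{\log K}{2h}\Bigr)^K\le h^{-2K}=\ee^{8K^2}.
\]
Fix one of them. For each integer $\ell\ge0$,
\[
\Pr\bigl((S-\ell)\cap\Z_{\ge0}\subset J\bigr)\ge\exp\Bigl(-\sum_{j\in S}2jh\Bigr)\ge\ee^{-K}.
\]
There are at least $\ee^{4K}$ integers $\ell\in[0,1/h]$. Each translate of $S$ meets at most $K^2$ translates, including itself. A greedy choice therefore gives at least $\ee^{4K}/K^2$ values of $\ell$ with pairwise disjoint translates. The corresponding events are independent, so all fail with probability at most $\exp(-\ee^{3K}/K^2)$. For small $h_0$ we have $\exp(8K^2-\ee^{3K}/K^2)<1/2$. Hence some $J$ with $|J|\le2/h$ works for every admissible $S$.

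Choose $c_0$ so that $c_0\log(2+1/h)\le\frac14\log(1/h)$ for $h\le h_0$, and $c_0\log(2+1/h_0)<1$. For $h>h_0$ the hypothesis forces $S=\varnothing$, and $J=\varnothing$ suffices.
\end{proof}

To bound the coverage, we round to an infinite geometric progression and then shift the result into the finite alphabet.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $k=c_0\log(2+1/h)$ and $G=\{0\}\cup\{\pm\ee^{jh}:j\in\Z\}$. Given $u\ne0$, take a positive multiple $v$ of $u$ with $\|v\|$ log-uniform in $[\frac12\sqrt k\,\ee^{-h},\frac12\sqrt k]$. Each nonzero coordinate sweeps one multiplicative period of $\rho_G$. By Lemma~\ref{lem:mean}(ii), the mean of $\dist(v,G^n)^2/\|v\|^2$ is $d(h/2)$. Fix such a $v$ and a $z\in G^n$ with
\[
\|v-z\|\le\sqrt{d(h/2)}\,\|v\|.
\]

Then $\|z\|^2\le4\|v\|^2\le k$. So Lemma~\ref{lem:thin} applies to $S=\{j\ge0:|z_i|=\ee^{jh}\text{ for some }i\}$ and supplies an integer $\ell$. Multiply both $v$ and $z$ by $\ee^{-\ell h}$. The displayed inequality persists, and now $\|v\|\ge\frac12\sqrt k\,\ee^{-h-1}$.

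Every coordinate of $z$ now either belongs to $A_{m,h}$ or has modulus at most $a$. A coordinate of the second kind is within $a/N\le a\min\{1,h\}$ of $A_{m,h}$. Moving these coordinates into the alphabet changes $z$ by at most
\[
\sqrt n\,a\min\{1,h\}\le2\ee\min\{1,h\}\,\ee^{-Mh}\sqrt{n/k}\;\|v\|.
\]
The theorem follows because $Mh\ge mh-3$ and $\min\{1,h\}\asymp\sqrt{d(h/2)}$.
\end{proof}

\begin{remark}[An explicit alphabet]
The same proof works with $J=\varnothing$ and $k=1/2$, since $S$ is then empty. Take $mh=\frac12\log n+3\log\log n$. The resulting explicit alphabet attains the formula of Theorem~\ref{thm:law} up to a factor $1+o(1)$ whenever $\log\log q=o(\log n)$.
\end{remark}

\section{All dimensions and alphabet sizes}\label{app:order}
The lower bound for very large alphabets is the usual volume estimate.

\begin{lemma}[Volume bound]\label{lem:volume}
If $q^n$ caps of radius $\theta\le\pi/2$ cover the unit sphere in $\R^n$, then $\sin\theta\ge q^{-n/(n-1)}$. In particular, $\sin w_{n,q}\ge q^{-n/(n-1)}$.
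\end{lemma}
\begin{proof}
The substitution $\sin\phi=\sin\theta\sin\psi$ has $d\phi\le\sin\theta\,d\psi$. Thus $\int_0^\theta\sin^{n-2}\phi\,d\phi\le\sin^{n-1}\theta\int_0^{\pi/2}\sin^{n-2}\psi\,d\psi$. Each cap therefore has normalized area at most $\sin^{n-1}\theta$.
\end{proof}

The matching construction uses Lemma~\ref{lem:thin} for a coarse choice of scale and Theorem~\ref{thm:ABS} for a fine one.

\begin{lemma}[Very large alphabets]\label{lem:large}
There is an absolute $C_1$ such that $\sin w_{n,q}=O(q^{-n/(n-1)})$ whenever $n\ge2$ and $\log q\ge C_1n$.
\end{lemma}
\begin{proof}
Let $N_1=\lceil\ee^{n/c_0}\rceil$, and let $N_2\ge n$ be an integer chosen below. Put
\[
h_1=1/N_1,\qquad h_2=h_1/N_2,\qquad B=N_2^{1/(n-1)},\qquad\delta=h_2/B.
\]
Take $J$ from Lemma~\ref{lem:thin} with $h=h_1$, noting that $c_0\log(2+1/h_1)\ge n$. By Theorem~\ref{thm:ABS}, there is a union $U\subset\Z$ of at most $72N_2/B$ residue classes modulo $N_2$ that contains a translate of every set of at most $n-1$ integers. For $n=2$, one class suffices.

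Call $[\ee^{jh_1},\ee^{(j+1)h_1})$ the $j$th \emph{block}. It is \emph{active} if $j<0$, $j\in J$ or $j+1\in J$. At most $4N_1$ active blocks have $j\ge0$. Each block splits into $N_2$ \emph{cells} $[\ee^{lh_2},\ee^{(l+1)h_2})$. A cell is \emph{marked} if it lies in an active block and $l\in U$. Let $A$ consist of zero and the following levels, with both signs:
\begin{enumerate}
\item[(a)] the left endpoints of all cells in active blocks within $[\ee^{-2},\infty)$;
\item[(b)] the numbers $\delta,2\delta,\dots,N_1N_2\delta=1/B$;
\item[(c)] for each marked cell with right endpoint $y>1/B$, the left endpoints of its division into $\lceil B\min\{1,y\}\rceil$ equal parts.
\end{enumerate}
There are at most $7N_1N_2$ positive levels of types (a) and (b). A cell in (c) contributes at most $2B\min\{1,y\}$ positive levels. Summing over blocks, type (c) contributes at most
\[
144N_2\Bigl(4N_1+\sum_{j\ge0}\ee^{-jh_1}\Bigr)=O(N_1N_2).
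\]
So $|A|\le C_2N_1N_2$ for an absolute $C_2$.

Given $u\ne0$, scale and reorder it so that $\|u\|^2=n$ and $|u_1|\ge1$. Let $S$ be the set of nonnegative indices of blocks containing some $|u_i|$. Then $\sum_{j\in S}\ee^{2jh_1}\le n$. By Lemma~\ref{lem:thin}, multiplication by some factor in $[\ee^{-1},1]$ puts every nonzero modulus in a block whose index is negative or belongs to $J$.

Next multiply by a factor in $(\ee^{-h_2},1]$ that makes the first modulus a cell endpoint. Then multiply by some $\ee^{-\ell h_2}$, with $\ell\in\{0,\dots,N_2-1\}$, that puts the cell indices of all other nonzero moduli in $U$. These last two factors have product greater than $\ee^{-h_1}$. Each block index thus drops by at most one, and every nonzero modulus lies in an active block.

The resulting vector $v$ has $\ee^{-4}n\le\|v\|^2\le n$, and $|v_1|$ is a level of type (a). For $i\ge2$, either $|v_i|\le1/B$, or $|v_i|$ lies in a cell treated in (c). That cell has right endpoint $y\le2|v_i|$ and length at most $h_2y$. In both cases $\dist(v_i,A)\le2\delta\max\{1,|v_i|\}$. Hence $\dist(v,A^n)^2\le8n\delta^2$, and $D_n(A)=O(\delta^2)$.

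Take $N_2=\lfloor q/(C_2N_1)\rfloor$, which is at least $n$ if $C_1$ is large. Then $|A|\le q$ and
\[
\delta=N_1^{-1}N_2^{-n/(n-1)}\le(2C_2)^2N_1^{1/(n-1)}q^{-n/(n-1)}=O(q^{-n/(n-1)}).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:order}}]
Take $\Lambda_0$ large. If $\Lambda\ge\Lambda_0$, then $q^{1/(n-1)}\asymp1$, and the claim follows from Theorem~\ref{thm:law} and $T(x)\asymp\min\{x,x^2\}$.

Otherwise $n\le\ee^{\Lambda_0}\log q$, and we must show $\tan w_{n,q}\asymp q^{-n/(n-1)}$. Lemma~\ref{lem:volume} is the lower bound. Bounded $q$ leaves only finitely many pairs $(n,q)$, each with $w_{n,q}<\pi/2$. So it suffices to prove $\sin w_{n,q}=O(q^{-n/(n-1)})$ for large $q$. If $\log q\ge C_1n$, this is Lemma~\ref{lem:large}. If not, then $q^{1/(n-1)}\asymp1$, and Theorem~\ref{thm:upper} with $h=3/m$ gives $\sin w_{n,q}=O(1/q)$.
\end{proof}

\section{Separation from floating-point}\label{app:fp}
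Throughout this appendix, write $\Phi=\Phi_{e,t}$, $E=2^e$ and $P=\max\Phi$. Then
\begin{equation}\label{eq:EP}
2^{t+E-2}\le P\le2^{t+E},\qquad E=2^{b-1-t}\le2^{-t-1}\kappa\log_2n.
\end{equation}
The last inequality is an asymptotic equality when $b\to\infty$. For $y>0$, put $K(y)=1-\rho_\Phi(y)^2=\max_{c\in\Phi}(2cy-c^2)/y^2$. We have $0\le K(y)\le2P/y$, and $K(y)=0$ for $y\le1/2$. For a unit vector $u$,
\begin{equation}\label{eq:gain}
1-D_\Phi(u)=\sup_{s>0}\sum_{u_i\ne0}u_i^2K(s|u_i|).
\end{equation}

Three witnesses are needed. The first makes every scale incur nearly the mean rounding error. Its dimension is bounded independently of $t$.

\begin{lemma}[Precision witness]\label{lem:precision}
For every $\eta\in(0,1)$ there is $n_\eta$ with the following property. For each $t\ge0$, some unit vector $z$ of dimension at most $n_\eta$ has positive coordinates, $\max_iz_i<2\min_iz_i$, and $D_{\Psi_t}(z)\ge(1-\eta)d_t$.
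\end{lemma}
\begin{proof}
Let $\delta=2^{-t}$ and $f(\tau)=\rho_{\Psi_t}(2^\tau)^2$. This function has period $1$ and mean $d_t$. Its square root is at most $\delta$ and is $O(1)$-Lipschitz, so $f$ is $O(\delta)$-Lipschitz. For each integer $N\ge2$ we construct $N^3$ points $\tau_\nu\in[0,1)$ such that
\begin{equation}\label{eq:quad}
N^{-3}\sum_\nu f(\tau+\tau_\nu)=d_t+O(\delta^2/N)\qquad\text{for all }\tau.
\end{equation}
If $\delta\ge N^{-2}$, equally spaced points work by the Lipschitz bound.

If $\delta<N^{-2}$, use the points $i/N+l\delta/N$ with $0\le i<N$ and $0\le l<N^2$. Let $\phi(\tau)=\delta^24^{-\{\tau\}}/12$, where $\{\tau\}$ is the fractional part. The zeros of $f$ cut the line into intervals of length at most $2\delta$. Modulo $1$, each corresponds to a gap $[j,j+1]$ with $2^t\le j<2^{t+1}$. On it, both $f$ and $\phi$ have mean $1/(12j^2)+O(\delta^3)$. Hence $\int_0^1\phi=d_t+O(\delta^3)$. Also, on any interval of length $N\delta$, the means of $f$ and $\phi$ differ by $O(\delta^2/N)$, because at most two gaps are incomplete.

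For fixed $i$, the average of $f(\tau+i/N+l\delta/N)$ over $l$ is within $O(\delta^2/N)$ of the mean of $f$ on $[\tau+i/N,\tau+i/N+N\delta]$. We may replace $f$ by $\phi$ there at the same cost. Finally, $\phi$ has variation $O(\delta^2)$ per period, so $N^{-1}\sum_i\phi(\sigma+i/N)=\int_0^1\phi+O(\delta^2/N)$ for every $\sigma$. Averaging this over $\sigma\in[\tau,\tau+N\delta]$ proves \eqref{eq:quad}.

Form a vector with $\lceil N4^{1-\tau_\nu}\rceil$ coordinates equal to $2^{\tau_\nu}$ for each $\nu$. Its dimension is at most $4N^4$, and each group has squared norm in $[4N,4N+4]$. By \eqref{eq:quad}, its normalization $z$ satisfies
\[
D_{\Psi_t}(z)\ge\frac N{N+1}\bigl(d_t-O(\delta^2/N)\bigr).
\]
Since $d_t\asymp\delta^2$, a choice of $N$ depending only on $\eta$ suffices.
\end{proof}

The other two witnesses exploit the finite range of the format.

\begin{lemma}[Range witnesses]\label{lem:range}
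\leavevmode
\begin{enumerate}
\item[(i)] If $\eta\in(0,1)$, $p\ge1$ is an integer and $n\ge p\,n_\eta\lceil8P/\eta\rceil^{2(p-1)}$, then $1-D_n(\Phi)\le g_t/p+\eta$.
\item[(ii)] For every $n\ge2$, $D_n(\Phi)\ge\min\{1/18,\ (n-1)/(72P^2)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $R=\lceil8P/\eta\rceil$, and take $z$ from Lemma~\ref{lem:precision}. Concatenate $p$ groups, where group $j\in\{0,\dots,p-1\}$ consists of $R^{2j}$ copies of $R^{-j}z$. Each group carries a fraction $1/p$ of the squared norm. Coordinates in different groups differ by a factor greater than $R/2\ge4P/\eta$. So at any scale, at most one group meets $[1/2,2P/\eta]$, and $K\le\eta$ outside this interval. Since $\Phi\subset\Psi_t$, that group contributes at most $(g_t+\eta)/p$ to the sum in \eqref{eq:gain}. Every other group contributes at most $\eta/p$.

(ii) Let $u$ have one coordinate $P$ and $\nu=\min\{n-1,4P^2\}$ coordinates $1/2$, so that $\|u\|^2\le2P^2$. If $s\le3/2$, then $\dist(s/2,\Phi)\ge s/6$, because $\Phi\subset\Z$. If $s\ge3/2$, then $\dist(sP,\Phi)\ge sP/3$. In both cases the squared rounding error of $su$ is at least $\nu s^2/36$. Hence $D_\Phi(u)\ge\nu/(72P^2)$.
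\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fp}}]
If the theorem failed, it would fail along a sequence with $n\to\infty$ on which $\kappa$ converges in $[0,\infty]$. We show that both bounds hold eventually along any such sequence, passing to subsequences to separate cases.

\emph{Both bounds when $\kappa\to0$.} Here $m=2^{b-1}-1=o(\log n)$. By \eqref{eq:ZCfp},
\[
\cos^2\Ffp\le\frac{4(m+2)}{3\log n}=g_0\kappa.
\]
For the reverse bound take $t=0$, so that $P=2^{m-1}$. We average over scales as in~\cite{ZC}. The integral of $K(y)\,dy/y$ is $1/2$ over $[1/2,1]$, is $2/3$ over each of the $m-1$ gaps between positive levels, and is $3/2$ over $[P,\infty)$. The total is $2(m+2)/3$. For fixed small $\eta>0$, the part beyond $P/\eta$ is at most $2\eta$.

Let $u$ be a unit vector, and let $s$ be log-uniform in $[1/2,P\sqrt n/\eta^2]$. This interval has log-length $(\frac12+o(1))\log n$. The coordinates with $|u_i|\ge\eta/\sqrt n$ have total squared norm at least $1-\eta^2$, and for each of them $s|u_i|$ sweeps all of $[1/2,P/\eta]$. By \eqref{eq:gain},
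\[
\cos^2\Ffp\ge\frac{(1-\eta^2)\bigl(2(m+2)/3-2\eta\bigr)}{(\frac12+o(1))\log n}.
\]
Letting $\eta\to0$ gives $\tan^2\Ffp\sim1/(g_0\kappa)$. Both bounds follow, since $\Gamma(y)\sim1/(g_0y)$ as $y\to0$.

From now on $\kappa$ is bounded away from zero, so $b\to\infty$.

\emph{Upper bound.} Let $y=(1-\eps)\kappa$, $t=t(y)$, $p=\lceil1/y\rceil$ and $e=b-1-t$. Then $p$ is bounded and $p2^{-t}y\ge1$. By the asymptotic equality in \eqref{eq:EP},
\[
pE\ge(1-o(1))\frac{\log_2n}{2(1-\eps)}.
\]
In particular, $e\ge1$ eventually and $n4^{-pE}\to0$.

Suppose $p=1$. Scale $u$ so that its largest modulus is log-uniform in $[P/2,P]$. The sets $\Phi$ and $\Psi_t$ agree on $[2^t,P]$, and rounding a smaller modulus to $\Phi$ costs at most $1/2$. Averaging gives
\[
D_n(\Phi)\le d_t+n/P^2\le d_t+16\cdot4^{-t}\,n4^{-E}=(1+o(1))d_t.
\]

Suppose $p\ge2$, so that $t=0$ and $P=2^{E-2}$. For a unit vector $u$, consider the windows $((P/2)^{-j-1},(P/2)^{-j}]$ with $0\le j<p$. The moduli outside them have total squared norm at most $n(P/2)^{-2p}=o(1)$. So one window carries squared norm at least $(1-o(1))/p$. Scale so that the top of that window is log-uniform in $[P/2,P]$. The window then stays in $[1,P]$, and \eqref{eq:gain} gives $1-D_n(\Phi)\ge(1-o(1))g_0/p$.

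In either case, $\tan^2F_n(\Phi)\le(1+o(1))(p/g_t-1)=(1+o(1))\Gamma(y)$.

\emph{Lower bound.} Now let $y=(1+\eps)\kappa$, and let $(e,t)$ attain $\Ffp$.

Suppose $y\ge1$, and put $t_*=t(y)$. If $t\le t_*$, then $\Phi\subset\Psi_{t_*}$, and Lemma~\ref{lem:precision} gives $D_n(\Phi)\ge(1-o(1))d_{t_*}$. If $t>t_*$, then $2^t>y$, so $4^E\le n^{1/(1+\eps)}$ by \eqref{eq:EP}. Also $2^t\le2^b\le2^{t_*+1}\log_2n$. Hence $P^2=o(4^{t_*}n)$. Since $d_{t_*}\le d_0<1/18$ and $d_{t_*}\asymp4^{-t_*}$, Lemma~\ref{lem:range}(ii) gives $D_n(\Phi)\ge d_{t_*}$ eventually.

Suppose $y<1$, and put $p_*=\lceil1/y\rceil\ge2$, which is bounded. Take $p=p_*$ if $t=0$, and $p=2p_*-1$ if $t\ge1$. In both cases $(p-1)2^{-t}\le p_*-1<1/y$, so $4^{(p-1)E}\le n^{1/(1+\eps)}$. Also $2^t\le2^b\le\log_2n$. Hence $P^{2(p-1)}=o(n)$, and Lemma~\ref{lem:range}(i) applies eventually for each fixed $\eta$. It yields
\[
1-D_n(\Phi)\le g_t/p+o(1)\le g_0/p_*+o(1),
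\]
where for $t\ge1$ we used $g_t\le1$ and $p_*/(2p_*-1)\le2/3<g_0$.

In either case, $\tan^2\Ffp\ge(1-o(1))\Gamma(y)$, which completes the proof.
\end{proof}

\end{document}
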